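# How many linear extensions does reasoning with inconsistent knowledge need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the logic of N. Roos, an inconsistent set of premisses is equipped with a partial reliability relation, and one deduction process is run for each linear extension of this relation. For $n$ premisses there can be $n!$ such extensions. This paper asks how many of them are needed if they must yield the correct theorems whatever the premisses say. For even $n$ the worst case is shown to be $\Theta((n/2)!)$. For odd $n$ it is determined within a factor $O(\sqrt n)$. An algorithm that reads the premisses before choosing the extensions does no better in the worst case. This holds for all algorithms in first order logic and, unless $\mathrm{P}=\mathrm{NP}$, for polynomial-time algorithms in propositional logic. For even $n$, $\Theta((n/2)!)$ is also the worst-case number of branches of the best deduction tree that sees only the derived conflicts and never revokes a choice, and the worst-case size of the smallest preferential model for $n$ atomic premisses.

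## 1 Introduction

A reasoner who derives a contradiction has to give up a premiss. In the logic of Roos [15], the least reliable premiss involved is given up. Since reliability is only partially known, the logic considers all linear extensions of the reliability relation. Each extension gets its own deduction process, and the theorems are the conclusions on which these processes agree.

Roos notes that this takes factorial time in the worst case [15, Section 9]. Much of the work is redundant, because $n$ premisses have at most $2^n$ subsets. A deduction process, however, needs its linear extension *before* it has found the contradictions. This raises the following question. Given the reliability relation, how many linear extensions must be kept so that no set of premisses leads to a wrong theorem?

The main result is that, for $2k$ premisses, a constant times $k!$ extensions always suffice, while some reliability relations require exactly $\lfloor e\cdot k!\rfloor-1$. The lower bound is elementary. The upper bound rests on an inequality for arbitrary finite partial orders, Theorem 11, which is proved by analysing a random process.

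Sections 2 and 3 turn the question into a counting problem, and Section 4 solves that problem. Sections 5 and 6 apply the answer to two ways of choosing extensions with more information, and to the preferential semantics. Earlier work is discussed in Section 7. The proofs are in the Appendix.

## 2 Basic concepts

The language is propositional unless stated otherwise. It will be convenient to separate the reliability relation from the content of the premisses.

**Definition 1** A *reliability order* is a finite non-empty set $Q$ with a strict partial order $\prec$. If $v\prec r$, then $r$ is more reliable than $v$, or *above* $v$. A *theory on $Q$* assigns distinct formulas $\sigma_v$ to the elements $v\in Q$. A subset of $Q$ is identified with its set of formulas.

An *enumeration* is a linear extension of $Q$, written with the most reliable element first. For an enumeration $E$, the set $\Delta(E)$ is obtained by going through $E$ and accepting each premiss that is consistent with those accepted before. Let $\mathcal R$ be the set of all $\Delta(E)$. The *theorems* are the formulas entailed by every member of $\mathcal R$.

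The deduction process for $E$ ends up believing $\Delta(E)$ [15, Section 4]. For $D\subseteq Q$ and $r\notin D$, let $D_E(r)$ be the set of members of $D$ that precede $r$ in $E$. Induction along $E$ gives:

$$\Delta(E)=D\iff D\text{ is consistent and }D_E(r)\cup\{r\}\text{ is inconsistent for all }r\notin D.\tag{1}$$

**Definition 2** A family $\mathcal F$ of enumerations is *sufficient* for a theory if the theorems are exactly the formulas entailed by every $\Delta(E)$ with $E\in\mathcal F$. It is *complete* for $Q$ if it is sufficient for every theory on $Q$. The smallest size of a complete family is denoted by $u(Q)$.

A family is sufficient if and only if it produces every member of $\mathcal R$. Indeed, the members of $\mathcal R$ are maximal consistent sets. If $D\in\mathcal R$ is missed, all the sets produced entail $\neg\bigwedge D$, which is not a theorem.

Let $Q_k$ be the order on $a_1,b_1,\dots,a_k,b_k$ whose only comparisons are $b_i\prec a_i$. It describes $k$ incomparable sources, each making one firmer and one weaker statement.

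**Example 3** Add to $Q_k$ a most reliable premiss $p_0$. Let $a_i$ say $\neg p_{i-1}$ and let $b_i$ say $p_i$. By (1), the set $\{p_0,\dots,p_k\}$ is produced by exactly one enumeration:
$$p_0,\ a_1,\ b_1,\ a_2,\ b_2,\ \dots,\ a_k,\ b_k.$$
Permuting the sources gives $k!$ theories on the same order, and each needs a different enumeration. So $k!$ enumerations can be necessary even when all premisses are literals.

## 3 Characterizing the complete families

By (1), an enumeration that produces $D$ still does so after members of $D$ have been moved forward. The next definition describes the arrangements in which no such move remains possible.

**Definition 4** A *layering* of $Q$ is a sequence
$$\Lambda=(D_0,R_1,D_1,\dots,R_t,D_t,R_{t+1}),\qquad t\ge0,$$
of disjoint sets with union $Q$ such that:

- all sets except possibly $D_0$ and $R_{t+1}$ are non-empty;
- no element is above an element of an earlier set;
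- for $1\le i\le t$, every element of $R_i$ is above every element of $D_i$.

The layering *accepts* $D=D_0\cup\dots\cup D_t$. For $r\in R_i$, put $\Lambda(r)=D_0\cup\dots\cup D_{i-1}$. An enumeration *follows* $\Lambda$ if it lists the sets of $\Lambda$ one after the other. The number of layerings is denoted by $T(Q)$.

By the second condition, every layering is followed by some enumeration.

**Lemma 5** Let $E$ be an enumeration and let $D\subseteq Q$.

1. Some layering $\Lambda$ accepting $D$ has $D_E(r)\subseteq\Lambda(r)$ for all $r\notin D$.
2. If $\Lambda$ accepts $D$, then $E$ follows $\Lambda$ if and only if $\Lambda(r)\subseteq D_E(r)$ for all $r\notin D$.
3. $E$ follows at most one layering accepting $D$.

**Theorem 6** A family is complete for $Q$ if and only if every layering of $Q$ is followed by one of its members. In particular, $u(Q)\le T(Q)$.

For two kinds of order the exact value can now be given. The first kind consists of Rescher's modal categories [14].

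**Property 7**

1. Let $Q$ consist of levels of sizes $n_1,\dots,n_m$, where one element is above another exactly when its level is earlier. Then $u(Q)=\prod_i\binom{n_i}{\lfloor n_i/2\rfloor}$.
2. For $k\ge1$, $u(Q_k)=\lfloor e\cdot k!\rfloor-1$ and $T(Q_k)=k!\sum_{i=0}^k3^i/i!$.

The empty relation has the most linear extensions, but it needs fewer than $2^n$ of them. Adding reliability information can therefore raise the number needed from exponential to factorial.

## 4 The number of layerings

From now on $n=|Q|$.

**Property 8** At most $\lfloor n/2\rfloor!$ layerings accept a given set.

This gives $T(Q)\le2^n\lfloor n/2\rfloor!$. To remove the exponential factor, all accepted sets have to be counted together.

**Definition 9** Let ${\uparrow}v$ consist of $v$ and the elements above it. A *peeling* of *length* $t\ge0$ is a sequence $d_1,\dots,d_t$ in $Q$ such that each *block*
$$B_i={\uparrow}d_i\setminus({\uparrow}d_1\cup\dots\cup{\uparrow}d_{i-1})$$
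has at least two elements. Its *rest* is $Z=Q\setminus\bigcup_iB_i$. Its *waste* is
$$w=n-2t=|Z|+\sum_i(|B_i|-2).$$

**Lemma 10** $T(Q)\le\sum3^{w}$, where the sum is over all peelings of $Q$.

**Theorem 11** Let $c=25e^{12}$. For every reliability order $Q$ and every $0<x\le e^{-6}/10$,
$$\sum_{\text{peelings}}\frac{x^{w}}{t!}\ \le\ \exp(c\,n\,x^2).$$

It is essential that the exponent is quadratic in $x$. This allows $x$ to be of order $1/\sqrt n$ while the right-hand side stays bounded, and it leads to the main result.

**Theorem 12** There is a constant $C$ such that every reliability order with $n$ elements satisfies
$$u(Q)\le T(Q)\le C\,\Gamma(n/2+1).$$
For every $n$, some order with $n$ elements has $u(Q)\ge\lfloor n/2\rfloor!$. Hence, over the orders with $2k$ elements, the maxima of $u$ and of $T$ are both $\Theta(k!)$.

## 5 The deduction process

A complete family is chosen without looking at the premisses. This section considers two ways of using more information.

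### 5.1 Reading the premisses first

**Definition 13** A *selector* for $Q$ is an algorithm that maps each theory on $Q$ to a family of enumerations sufficient for that theory.

A selector that can test consistency needs only one enumeration for each member of $\mathcal R$, so at most $2^n$ in all. Without that ability, reading the premisses is of no use in the worst case.

**Theorem 14** Let $Q$ be any fixed reliability order.

1. If $\mathrm P\ne\mathrm{NP}$, every selector for propositional theories on $Q$ that runs in time polynomial in the length of the premisses returns at least $u(Q)$ enumerations for some theory.
2. Every selector for first order theories on $Q$ returns at least $u(Q)$ enumerations for some theory.

### 5.2 Deduction trees

Remark 9 of [15] proposes to extend the reliability relation only when a contradiction has no single least reliable premiss, and to branch at that moment. The following definition also allows branches to be discarded.

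**Definition 15** A *branching strategy* for $Q$ is a deterministic rule that receives inconsistent subsets of $Q$ one at a time and has no other information about the theory. It maintains a set of *branches*, which are partial orders extending $\prec$. After each step, every branch must extend a branch of the previous step, and every set received must have a least element in every branch.

The strategy is *correct* if the following holds for every theory and every order of presentation. Once all inconsistent sets have been received, each member of $\mathcal R$ is produced by an enumeration of some branch.

**Theorem 16** Every $Q$ has a correct branching strategy that never holds more than $u(Q)$ branches. Every correct strategy for $Q_k$ holds at least $k!$ branches at once for some theory and some order of presentation.

So for $2k$ premisses the best deduction tree also has $\Theta(k!)$ branches in the worst case.

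## 6 The size of the semantics

For satisfiable $\alpha$, write $\alpha\mathrel{|\!\sim}\beta$ if $\beta$ is a theorem after $\alpha$ has been made the most reliable premiss. For unsatisfiable $\alpha$, let $\alpha\mathrel{|\!\sim}\beta$ hold for all $\beta$.

A *preferential model* [12] is a set of states, each labelled with an interpretation, with a strict partial order $<$. The order must be smooth: every state satisfying a formula is either minimal among the states satisfying it, or is greater than such a minimal state. The model *represents* $\mathrel{|\!\sim}$ if $\alpha\mathrel{|\!\sim}\beta$ holds exactly when all minimal $\alpha$-states satisfy $\beta$.

Theorem 35 of [15] states that one state for each interpretation is enough. There $\mathcal N$ is preferred to $\mathcal M$ if they satisfy different premisses and every premiss satisfied only by $\mathcal M$ is less reliable than some premiss satisfied only by $\mathcal N$. For partial orders this statement fails, for a reason that is known from related settings (Section 7).

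**Example 17** Let the premisses of $Q_2$ be the atoms $a_1,b_1,a_2,b_2$. Let $\alpha$ have exactly the models $\{a_1\}$, $\{a_2\}$ and $\{b_1,b_2\}$. Every enumeration starts with $a_1$ or $a_2$, so $\alpha\mathrel{|\!\sim}\neg b_1$. Yet neither $\{a_1\}$ nor $\{a_2\}$ is preferred to $\{b_1,b_2\}$. With $\alpha$ added as the most reliable premiss, this is also a counterexample to Theorem 32 of [15].

Layerings tell exactly how many states are needed. Let $\mathit{Prem}(\mathcal M)$ be the set of premisses that $\mathcal M$ satisfies.

**Theorem 18**

1. For every propositional theory on $Q$, the relation $\mathrel{|\!\sim}$ is represented by a preferential model whose states are the pairs $(\mathcal M,\Lambda)$ such that $\Lambda$ accepts $\mathit{Prem}(\mathcal M)$.
2. If the premisses are $n$ distinct atoms and the language has no other atoms, the smallest preferential model representing $\mathrel{|\!\sim}$ has exactly $T(Q)$ states.

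The logic therefore does satisfy system **P**, and $\lfloor n/2\rfloor!$ copies of each interpretation always suffice. For $2k$ atomic premisses, however, the smallest model has $\Theta(k!)$ states in the worst case, although there are only $4^k$ interpretations. In Example 17 it has 17 states.

## 7 Related work

### 7.1 Preferred subtheories and repairs

The members of $\mathcal R$ are Brewka's preferred subtheories [5], which generalize Rescher's construction [14]. Their database counterparts are the completion-optimal repairs of Staworko, Chomicki and Marcinkowski [17]. These authors distinguish them from the globally optimal repairs, which correspond to the preference on interpretations in [15]. Brass [4] compares semantics of both kinds for prioritized defaults. Example 17 is an instance of this known difference.

Kimelfeld, Livshits and Peterfreund [10] and Bienvenu and Bourgaux [3] study the complexity of reasoning with such repairs. Their algorithms have access to the conflicts or to a consistency test. I know of no earlier study of the number of linear extensions needed before the conflicts are known.

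### 7.2 Preferential models

Kraus, Lehmann and Magidor [12] already show that a preferential relation may need several states with the same label. The states of Theorem 18 correspond to maximal sets of interpretations in which a given interpretation is still selected. This idea is familiar from the copoints of convex geometries [7]. What is added here is their description by layerings, and their number.

### 7.3 Combinatorics

Peelings without waste are Stanley's domino tableaux [16] of the dual order. Layerings are a two-sorted relative of the minimal interval extensions studied by Habib, Morvan, Pouzet and Rampon [8]. Counting objects through the probability that a random process generates them is a standard idea, found for instance in Knuth's estimate of search trees [11]. The particular process and the accounting behind Theorem 11 appear to be new.

## 8 Conclusions

Most linear extensions of a reliability relation with nearly $n!$ extensions can be ignored. For even $n$, a constant times $(n/2)!$ extensions always suffice, and this is best possible. Under the assumptions of Section 5, neither reading the premisses nor branching on demand improves the order of growth. The same quantity measures the smallest preferential model.

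These results count deduction processes, branches and states. They are not lower bounds on the time needed to decide theoremhood by other means.

Two gaps remain. For odd $n$, the bounds of Theorem 12 differ by a factor of order $\sqrt n$. Moreover, the constant $C$ given by the proof is very large, and I do not know whether $Q_k$ is asymptotically the worst order.

## Appendix

### Proof of Lemma 5

1. Consider the enumerations $E'$ with $D_E(r)\subseteq D_{E'}(r)$ for all $r\notin D$. Choose one that maximizes $\sum_{r\notin D}|D_{E'}(r)|$. Cut it into maximal runs $D_0,R_1,\dots,D_t,R_{t+1}$ of members and non-members of $D$, where the first and the last run may be empty.

   Suppose that some $r\in R_i$ is not above some $d\in D_i$. Within the segment $R_iD_i$, move the elements of ${\uparrow}d$ to the front, keeping their relative order. The result is again an enumeration. No set $D_{E'}(r')$ shrinks, and $D_{E'}(r)$ gains $d$. This contradicts the choice of $E'$. So the runs form the required layering.

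2. If $E$ follows $\Lambda$, then $\Lambda(r)=D_E(r)$. Conversely, the inclusions put each $D_{i-1}$ before $R_i$, and the order $\prec$ puts each $R_i$ before $D_i$. Since the inner sets are non-empty, $E$ follows $\Lambda$.

3. The sets of such a layering must be the maximal runs of members and non-members of $D$ in $E$. $\Box$

### Proof of Theorem 6

Suppose that every layering is followed by a member of $\mathcal F$, and let $D=\Delta(E)$ in some theory. Take $\Lambda$ from Lemma 5(1), and let $E'\in\mathcal F$ follow it. Then $D_E(r)\subseteq D_{E'}(r)$ for all $r\notin D$. By (1), $\Delta(E')=D$. So $\mathcal F$ is complete.

Conversely, let $\Lambda$ accept $D$. With a separate atom $p_v$ for each $v$, define the *test theory* of $\Lambda$ by
$$\sigma_d=p_d\quad(d\in D),\qquad \sigma_r=p_r\wedge\neg\bigwedge_{d\in\Lambda(r)}p_d\quad(r\notin D).$$
An empty conjunction is true. The set $D$ is consistent. For $S\subseteq D$ and $r\notin D$, the set $S\cup\{r\}$ is inconsistent exactly when $\Lambda(r)\subseteq S$. By (1) and Lemma 5(2), $\Delta(E)=D$ if and only if $E$ follows $\Lambda$. Hence $D\in\mathcal R$, and every family sufficient for the test theory has a member that follows $\Lambda$. $\Box$

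### Proof of Property 7

1. The subsets of an $n_i$-element set can be covered by $\binom{n_i}{\lfloor n_i/2\rfloor}$ chains [6]. So level $i$ has that many listings such that each of its subsets is an initial segment of one of them. Combine these listings in all ways. For any $D=\Delta(E)$, one combination lists the members of $D$ first within every level, and by (1) it produces $D$.

   For the lower bound, let each $v$ in level $i$ say that $p_v$ is true and that at most $\lceil n_i/2\rceil$ of the atoms of level $i$ are true. Every choice of $\lceil n_i/2\rceil$ elements from each level then belongs to $\mathcal R$.

2. In a layering of $Q_k$, each $(R_l,D_l)$ with $1\le l\le t$ has the form $(\{a_i\},\{b_i\})$. Call these pairs *active*. Every other pair lies in $D_0$, lies in $R_{t+1}$, or is *split*, with $a_i\in D_0$ and $b_i\in R_{t+1}$. Hence $T(Q_k)=\sum_{t=0}^k3^{k-t}k!/(k-t)!$.

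   For each non-empty sequence $i_1,\dots,i_t$ of distinct indices, take one enumeration of the form
   $$\text{the other }a\text{'s},\quad a_{i_1},b_{i_1},\dots,a_{i_t},b_{i_t},\quad\text{the other }b\text{'s}.$$
   A layering is followed by the enumeration whose sequence consists of the pairs in $D_0$, the active pairs, and the pairs in $R_{t+1}$. If all pairs are split, any sequence of length one will do. So this family is complete.

   Now consider the layering with active sequence $i_1,\dots,i_t$, where $t\ge1$, and with all other pairs split. An enumeration that follows it has its first $b$ in position $k-t+2$, and its first $t$ $b$'s spell out the sequence. So these layerings need pairwise different enumerations. Therefore $u(Q_k)=\sum_{t=1}^kk!/(k-t)!=\lfloor e\cdot k!\rfloor-1$. $\Box$

### Proof of Property 8

Fix $D$ and put $R=Q\setminus D$. For each layering accepting $D$, choose a listing of $R$ that runs through $R_1,\dots,R_{t+1}$ in turn. An element of $D_0$ has no element of $R$ above it. For $d\in D_i$ with $i\ge1$, the last element of $R$ above $d$ is the last element of $R_i$. So the listing determines the layering, and there are at most $|R|!$ layerings.

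Dually, list $D$ by running through $D_0,\dots,D_t$. An element of $R_{t+1}$ has no element of $D$ below it. For $r\in R_i$ with $i\le t$, the first element of $D$ below $r$ is the first element of $D_i$. So there are also at most $|D|!$ layerings. $\Box$

### Proof of Lemma 10

For each layering choose $d_i\in D_i$ for $1\le i\le t$. The elements outside $D$ that are above one of $d_1,\dots,d_i$ are exactly those of $R_1\cup\dots\cup R_i$. Hence $B_i\setminus D=R_i$. Since also $d_i\in B_i$, the sequence is a peeling.

The peeling and $D$ together determine the layering. They determine the sets $R_i$. An element $d\in D$ then lies in $D_i$ for the largest $i$ such that $R_i$ has an element above $d$, and in $D_0$ if there is no such $i$.

For a given peeling, $D\cap B_i$ contains $d_i$ and differs from $B_i$. This leaves $2^{|B_i|-1}-1\le3^{|B_i|-2}$ possibilities. There are at most $3^{|Z|}$ possibilities for $D\cap Z$. The product of these bounds is $3^w$. $\Box$

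### Proof of Theorem 11

Put $\eta=e^6x\le1/10$, $H=\log(1/\eta)$ and $g(s)=\eta^2e^s$. On $[0,2H]$ the function $g$ is increasing, at most $1$, and $1$-Lipschitz. Square brackets around a condition denote its indicator, and $s_+=\max(s,0)$. Fix a linear order on $Q$ for breaking ties.

The plan is to construct a random process that generates peelings, and to show that it gives each peeling a large enough probability.

**Step 1: timed peelings.** A *timed peeling* is a peeling together with times $0<\tau_1<\dots<\tau_t<2H$. Time runs from $0$ to $2H$, and $B_i$ is removed at time $\tau_i$. At any moment, an element $v$ that is still present is in one of four phases. It is

- a *top* if no present element is above it;
- a *leaf* if exactly one present element, its *parent*, is above it;
- a *fork* if at least two present elements are above it and all of them are tops;
- *deep* if two comparable present elements are above it.

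An element passes through the phases in the order deep, fork, leaf, top, possibly skipping some. Let $\delta_v$, $\mu_v$ and $\lambda_v$ be the lengths of time that $v$ spends deep, as a fork and as a leaf.

The parent of a leaf is a top. All leaves of a parent $r$ stop being leaves at the same moment, namely when $r$ is removed or at time $2H$. Number the leaves of $r$ in the order in which they become leaves. The first is the *eldest*, and the others are *junior*.

A block $B_i$ is called a *pair* if $d_i$ is a leaf just before $\tau_i$, and a *fork block* if $d_i$ is then a fork. If $d_i$ is then deep, the block is a *chain* if it has three elements, and *large* otherwise. The pairs are exactly the blocks of size two, so at most $w$ blocks are not pairs.

Define the non-decreasing function $\phi$ and the quantity $X$ by
$$\phi(s)=(s-H)_++\min(1,g(s))\,[s>\log2],\qquad X=\sum_{v\text{ junior}}\phi(\lambda_v).$$

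**Step 2: the random process.** Take the following independent random variables.

- *Leaf clocks* $\xi_{r,i}$ for $r\in Q$ and $i\ge1$, exponential with rate $1$. The $i$-th leaf of $r$ rings once it has been a leaf for time $\xi_{r,i}$.
- *Fork clocks* $\zeta_v$, exponential with rate $1/2$ with probability $1/4$, and infinite otherwise. The element $v$ rings once it has been a fork for time $\zeta_v$.
- *Deep clocks* $\omega_v$ with hazard rate $\rho(\tau)=\eta[\tau\le\eta]+g(\tau)/8$. The element $v$ rings at time $\omega_v$ if it is deep at that time.
- A *coin* for each element, showing heads with probability $\eta/8$.

An element that rings becomes the next $d_i$, and its block is removed. There is one exception. Suppose that a leaf $v$ with parent $r$ rings after time $\eta$. Call a present element a *candidate* if the present elements above it are exactly $v$ and $r$. If some candidate has heads, the first such candidate becomes $d_i$ instead of $v$.

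A candidate that is not chosen is called *rejected*. It becomes a top at once, so no element is a candidate twice. The process stops at time $2H$, and almost surely it has produced a timed peeling.

**Step 3: $\mathbb E\,e^X\le\exp(22n\eta^2)$.** An earlier leaf of $r$ is a leaf for at least as long as a later one, and no leaf outlasts its clock. So the $i$-th leaf $v$ of $r$ has $\lambda_v\le\min(\xi_{r,1},\dots,\xi_{r,i})$. The clocks of different parents are independent. It therefore suffices to prove $\mathbb E\,e^Y\le1+22\eta^2$, where
$$Y=\sum_{i\ge2}\phi(m_i),\qquad m_i=\min(\xi_1,\dots,\xi_i),$$
and the $\xi_i$ are independent exponentials with rate $1$.

Two facts will be used. First, if $\Pr(G=j)=2^{-j}$ for $j\ge1$, then
$$\mathbb E\,e^{sG}=e^s/(2-e^s)\le1+3s\qquad(0\le s\le1/10).$$
Second, $A_q=\mathbb E\exp(m_2+\dots+m_q)$ equals $2^{q-1}$ for $q\ge1$. To see this, note that $m_q$ is exponential with rate $q$, so $\mathbb E\,e^{(q-1)m_q}=q$. The position $p$ of the minimum is uniform and independent of $m_q$. Given both, the other variables exceed $m_q$ by independent exponentials. Hence $A_q=\sum_{p=1}^qA_{p-1}$ with $A_0=A_1=1$, which gives the formula.

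Let $q$ be the number of indices $i$ with $m_i>H$.

Suppose $q\le1$. Every term of $Y$ is then at most $g(m_2)$, and $g(m_2)\le\eta$. At most $G$ terms are non-zero, where $G$ is the least $j\ge1$ with $\xi_{2+j}\le\log2$. This variable has the distribution above and is independent of $m_2$. So this case contributes at most $1+3\,\mathbb E\,g(m_2)=1+6\eta^2$.

A given value $q\ge2$ has probability at most $\eta^q$. Given this value, $\xi_1-H,\dots,\xi_q-H$ and $\xi_{q+2},\xi_{q+3},\dots$ are independent exponentials with rate $1$. For $2\le i\le q$ we have $\phi(m_i)\le(m_i-H)+1$. The later terms sum to at most $\eta G'$, where $G'$ is the least $j\ge1$ with $\xi_{q+1+j}\le\log2$. So these cases contribute at most
$$\sum_{q\ge2}\eta^q(2e)^{q-1}(1+3\eta)=\frac{2e(1+3\eta)}{1-2e\eta}\,\eta^2\le16\eta^2.$$

**Step 4: the density of a timed peeling.** Fix a peeling. Every phase begins and ends at $0$, at $2H$ or at some $\tau_i$, and the peeling determines which. It also determines the numbering of the leaves. The process produces this peeling, with times $\tau_1,\dots,\tau_t$, if all of the following happen.

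- Each pair is caused by the leaf clock of $d_i$, and each fork block by $\zeta_{d_i}$.
- Each large block, and each chain with $\tau_i\le\eta$, is caused by $\omega_{d_i}$.
- Each chain with $\tau_i>\eta$ is caused by the leaf clock of its middle element, and $d_i$ has heads.
- All other candidates have tails, and all other clocks outlast their phases.

The $t$ clocks that ring are distinct variables. The $i$-th has the value $\tau_i-\tau_l$ for some $l<i$, where $\tau_0=0$. This change of variables has Jacobian $1$. By independence, the density $f$ of the event just described is the product of the following factors.

- The leaf clock of $v$ gives $e^{-\lambda_v}$, whether it rings or not.
- The fork clock gives $\frac18e^{-\mu_v/2}$ if it rings. Otherwise it gives $\frac34+\frac14e^{-\mu_v/2}\ge\max(\frac34,e^{-\mu_v/8})$.
- The deep clock gives $\exp(-\int_0^{\delta_v}\rho)\ge\exp(-\eta^2-g(\delta_v)/8)$, multiplied by $\rho(\tau_i)$ if it rings at $\tau_i$.
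- A required head gives $\eta/8$. A required tail gives $1-\eta/8\ge e^{-\eta/4}$.

The extra factor for a chain is at least $\frac18e^{-H}$ in both cases. For a large block it is at least $\frac18e^{\tau_i-2H}$.

Let the *charge* of $v$ be $\mu_v/2$ if $v$ is the element $d_i$ of a fork block, and $\lambda_v$ otherwise. In the first case $\lambda_v=0$. Let $U$ be the sum of all charges, and put
$$V=\sum_{B_i\text{ chain}}H+\sum_{B_i\text{ large}}(2H-\tau_i),$$
$$s_v=\min\bigl(\tfrac18\mu_v,\log\tfrac43\bigr)+\tfrac18g(\delta_v)+\tfrac14\eta\,[v\text{ rejected}].$$
Then $s_v\le1/2$, and
$$-\log f\le U+V+w\log8+n\eta^2+\sum_vs_v.\tag{2}$$

**Step 5: the charges.** Divide the elements into *teams* and *loose* elements, and give *allowances* as follows.

- A pair $B_i$ is a team with allowance $\tau_i$.
- In a fork block, $d_i$ and one other element form a team with allowance $\tau_i$. The remaining elements are loose.
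- In a chain, the two upper elements form a team with allowance $\tau_i$.
- In a large block, two comparable elements above $d_i$ form a team, and a third element above $d_i$ forms a team by itself. Each of these teams has allowance $\tau_i$. The remaining $|B_i|-4$ elements above $d_i$ are loose.
- The elements of $Z$ are loose.

The element $d_i$ of a chain or a large block is left out. It has charge $0$ and is never a top. Every loose element has allowance $H$. The total allowance is then
$$\sum_i\tau_i+wH-V.$$

As long as some loose element has a loose parent, join the two into a team with allowance $2H$. This does not change the total. Afterwards, the parent of any loose element belongs to a team. A loose element that is an eldest leaf is called a *guest* of its parent. Every other loose element $v$ is junior or is never a leaf. Its charge is therefore at most its allowance plus $(\lambda_v-H)_+[v\text{ junior}]$.

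Consider a team $\{r,y\}$ with $r$ above $y$ and with allowance $a$. If $y$ is ever a leaf, its parent is $r$. Let $I$ be the period in which $r$ is a leaf, $J$ the period in which $r$ is a top, and $J'$ the period in which $y$ is a top. These periods are disjoint and lie in $[0,a]$. The charge of $r$ is $|I|$. The charge of a guest of $y$ is at most $|J'|$. There are two cases.

- If $r$ has no guest, $|J|$ covers the charge of $y$. Indeed, $r$ is a top whenever $y$ is a leaf, and also whenever $y$ is a fork if the team comes from a fork block.
- If $r$ has a guest $z$, then $|J|$ covers the charge of $z$. Now $y$ is junior or is never a leaf. Since $\mu_y/2\le H$, the charge of $y$ is at most the allowance $H$ of $z$ plus $(\lambda_y-H)_+[y\text{ junior}]$.

A team with one member is treated in the same way, without $y$.

Call a pair $B_i=\{r,d_i\}$ *clean* if $r$ has no guest. The element $d_i$ is never a top, so it has no guest either. A clean pair leaves the amount
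$$\ell_i=\tau_i-\lambda_r-\lambda_{d_i}$$
of its allowance unused. This is the length of time before $\tau_i$ during which neither member is a leaf. With $\ell$ the sum of the $\ell_i$ over all clean pairs, we obtain
$$U+V\le\sum_i\tau_i+wH+\sum_{v\text{ junior}}(\lambda_v-H)_+-\ell.\tag{3}$$

**Step 6: the terms $s_v$.** Call an element *exceptional* if it is not in a clean pair. At most $3w$ elements lie outside the pairs, and at most $w$ pairs have a guest. So there are at most $5w$ exceptional elements, and their terms $s_v$ sum to at most $5w/2$.

Let $B_i=\{r,d\}$ be a clean pair, with $d=d_i$.

- While $r$ is a fork, $d$ is deep. While $d$ is a fork, $r$ is a top. Hence $\mu_r+\mu_d\le\ell_i$.
- The element $d$ is never rejected. If $r$ is rejected, both members were deep until after time $\eta$, so $\eta\le\ell_i$.
- We have $\delta_r\le\delta_d\le\tau_i-\lambda_d=\lambda_r+\ell_i$. So $g(\delta_r)$ and $g(\delta_d)$ are both at most $g(\lambda_r)+\ell_i$.

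Together these give $s_r+s_d\le\frac58\ell_i+\frac14g(\lambda_r)$. To bound $g(\lambda_r)$, distinguish four cases.

1. $r$ is never a leaf. Then $g(\lambda_r)=\eta^2$.
2. $r$ is junior. Then $g(\lambda_r)$ is a term of $\sum_{v\text{ junior}}g(\lambda_v)$.
3. $r$ is the eldest leaf of an exceptional element. Then $g(\lambda_r)\le1$, and this case occurs at most $5w$ times.
4. $r$ is the eldest leaf of an element $p$ of a clean pair $B_l$. Since $p$ is at some time a top, $B_l=\{p,d_l\}$ with $p$ above $d_l$. The leaf $d_l$ of $p$ differs from $r$, so it is junior. Moreover, $\lambda_r\le\tau_l-\lambda_p=\lambda_{d_l}+\ell_l$. Hence $g(\lambda_r)\le g(\lambda_{d_l})+\ell_l$.

Each $B_l$ is used at most once in case 4. The junior elements in case 2 are upper members of pairs, while those in case 4 are lower members, so none is used twice. The values $g(\lambda_r)$ therefore sum to at most $n\eta^2+5w+\ell+\sum_{v\text{ junior}}g(\lambda_v)$. It follows that
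$$\sum_vs_v\le\tfrac78\ell+\tfrac{15}4w+\tfrac14n\eta^2+\tfrac14\sum_{v\text{ junior}}g(\lambda_v).\tag{4}$$

**Step 7: conclusion.** We have $\frac14g(s)\le\frac12\eta^2+g(s)[s>\log2]$ and $\log8+\frac{15}4<6$. So (2), (3) and (4) give
$$-\log f\le\sum_i\tau_i+w(H+6)+2n\eta^2+X.$$
Since $x=e^{-H-6}$, this says that
$$x^w\,e^{-(\tau_1+\dots+\tau_t)}\le e^{2n\eta^2}f\,e^X.$$
Integrate over $0<\tau_1<\dots<\tau_t<2H$. (For $t=0$ there is no integration, and $f$ is a probability.) The left-hand side becomes $x^w(1-\eta^2)^t/t!$, which is at least $x^we^{-n\eta^2}/t!$. Different timed peelings are different outcomes of the process. Summing over all peelings and using Step 3, we find
$$\sum_{\text{peelings}}\frac{x^w}{t!}\le e^{3n\eta^2}\,\mathbb E\,e^X\le e^{25n\eta^2}=\exp(cnx^2).\qquad\Box$$

### Proof of Theorem 12

Put $m=n/2$. The function $h(s)=\log\Gamma(m+1)-\log\Gamma(m+1-s)$ is concave on $[0,m]$, with $h(0)=0$ and $h(m)\ge m\log(m/e)$. Hence $h(s)\ge s\log(m/e)$. For $s=w/2$ this gives
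$$t!\le\Gamma(n/2+1)\,(2e/n)^{w/2}.$$
Let $x=7/\sqrt n$, so that $x\ge3\sqrt{2e/n}$. For all but finitely many $n$ we have $x\le e^{-6}/10$. Lemma 10 and Theorem 11 then give
$$T(Q)\le\sum_{\text{peelings}}3^w\le\Gamma(n/2+1)\sum_{\text{peelings}}\frac{x^w}{t!}\le e^{49c}\,\Gamma(n/2+1).$$
The remaining values of $n$ are covered by enlarging the constant. Theorem 6 gives $u(Q)\le T(Q)$. The lower bound follows from Property 7 for even $n$ and from Example 3 for odd $n$. $\Box$

### Proof of Theorem 14

Suppose that a selector always returns fewer than $u(Q)$ enumerations. Let $\Lambda_1,\dots,\Lambda_T$ be the layerings of $Q$, and let $\sigma^s_v$ be the premisses of the test theory of $\Lambda_s$. Given formulas $\chi_1,\dots,\chi_T$, rename their symbols apart from the atoms $p_v$, and form the theory
$$\sigma_v=\bigvee_{s=1}^T(\chi_s\wedge\sigma_v^s).$$
Run the selector on it. By Theorem 6, some $\Lambda_s$ is followed by no member of the output. Let $F(\chi_1,\dots,\chi_T)$ be the least such $s$.

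If $\chi_s$ is the only satisfiable formula among the $\chi$'s, this theory has the same consistent subsets as the test theory of $\Lambda_s$. A sufficient family must then have a member that follows $\Lambda_s$. Hence:

$$\text{if }F(\chi_1,\dots,\chi_T)=s,\text{ then it is not the case that exactly }\chi_s\text{ is satisfiable.}\tag{5}$$

1. The following theorem was proved independently in [1], [2] and [13]. Suppose that, for some constant $T$, a polynomial-time function maps any $T$ propositional formulas to a vector in $\{0,1\}^T$ that differs from their vector of satisfiability values. Then $\mathrm P=\mathrm{NP}$. By (5), the unit vector in position $F(\chi_1,\dots,\chi_T)$ is such a function.

2. Read the $p_v$ as ground atoms with new predicate symbols. By the usual reduction of halting to first order unsatisfiability, one can compute from a program $\pi$ and an index $s$ a sentence $\chi_{\pi,s}$ that is unsatisfiable exactly when $\pi$ halts with an output other than $s$. By Kleene's recursion theorem [9], some program $\pi$ outputs $F(\chi_{\pi,1},\dots,\chi_{\pi,T})$. Since $F$ is total, $\pi$ halts with some output $s$. Then exactly $\chi_{\pi,s}$ is satisfiable, which contradicts (5). $\Box$

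### Proof of Theorem 16

For the upper bound, keep the members of a smallest complete family as the branches throughout.

For the lower bound, let $\pi$ be a permutation of $1,\dots,k$, and define a theory on $Q_k$ by
$$\sigma_{b_i}=p_i,\qquad\sigma_{a_{\pi(j)}}=q_{\pi(j)}\wedge\bigwedge_{l\ne\pi(j)}\neg q_l\wedge\neg\bigwedge_{l<j}p_{\pi(l)}.$$
By (1), the set $\{b_1,\dots,b_k\}$ is produced by the enumeration $a_{\pi(1)},b_{\pi(1)},\dots,a_{\pi(k)},b_{\pi(k)}$ and by no other.

In each of these theories all sets $\{a_i,a_l\}$ with $i\ne l$ are inconsistent. Present these sets first, in a fixed order. The branches held at that point do not depend on $\pi$, and each of them orders the $a_i$ linearly. All later branches extend them. So a correct strategy must at that point hold a branch for every $\pi$. $\Box$

### Proof of Theorem 18

For an enumeration $E$, write $\mathcal N>_E\mathcal M$ if the two interpretations differ on some premiss and the first such premiss in $E$ is true in $\mathcal N$. This defines a total preorder $\le_E$. Call a model of $\alpha$ *selected* if, for some $E$, it is $\le_E$-maximal among the models of $\alpha$. For satisfiable $\alpha$, the maximal models for $E$ are the models of the set obtained by accepting $\alpha$ and then going through $E$. So $\alpha\mathrel{|\!\sim}\beta$ holds exactly when all selected models of $\alpha$ satisfy $\beta$.

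For a layering $\Lambda$ accepting $D$, let $K_\Lambda$ be the set of interpretations that satisfy none of the sets $\Lambda(r)\cup\{r\}$ with $r\notin D$. If $D=\mathit{Prem}(\mathcal M)$, then $\mathcal N>_E\mathcal M$ holds exactly when $\mathcal N$ satisfies $D_E(r)\cup\{r\}$ for some $r\notin D$. With Lemma 5(1), this gives two facts.

(a) If $\Lambda$ accepts $\mathit{Prem}(\mathcal M)$ and $E$ follows $\Lambda$, then $K_\Lambda=\{\mathcal N\mid\mathcal N\le_E\mathcal M\}$.

(b) For every $E$ and $\mathcal M$, some $\Lambda$ accepting $\mathit{Prem}(\mathcal M)$ has $K_\Lambda\supseteq\{\mathcal N\mid\mathcal N\le_E\mathcal M\}$.

1. Label $(\mathcal M,\Lambda)$ with $\mathcal M$, and put
   $$(\mathcal N,\Lambda')<(\mathcal M,\Lambda)\iff K_\Lambda\subseteq K_{\Lambda'}\text{ and }\mathcal N\notin K_\Lambda.$$
   This relation is transitive. By (a) we have $\mathcal N\in K_{\Lambda'}$, so the inclusion is always strict. Since there are finitely many layerings, $<$ is irreflexive and smooth.

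   Let $\mathcal M$ satisfy $\alpha$. If all models of $\alpha$ lie in $K_\Lambda$, then $(\mathcal M,\Lambda)$ is a minimal $\alpha$-state. Otherwise take a model $\mathcal N\notin K_\Lambda$ of $\alpha$, and an enumeration $E$ following $\Lambda$. By (a), $\mathcal N>_E\mathcal M$. Applying (b) to $E$ and $\mathcal N$ gives a state $(\mathcal N,\Lambda')<(\mathcal M,\Lambda)$.

   So $\mathcal M$ labels a minimal $\alpha$-state exactly when all models of $\alpha$ lie in $K_\Lambda$ for some $\Lambda$ accepting $\mathit{Prem}(\mathcal M)$. By (a) and (b), this says that $\mathcal M$ is selected.

2. Interpretations now correspond one to one to subsets of $Q$, so the model just constructed has $T(Q)$ states.

   Take any preferential model representing $\mathrel{|\!\sim}$. Every set of interpretations is definable, so the labels of its minimal $\alpha$-states are exactly the selected models of $\alpha$. Let $\kappa_\Lambda$ define $K_\Lambda$, and let $\Lambda$ accept $D$. By (a), the interpretation $D$ is a selected model of $\kappa_\Lambda$. Choose a minimal $\kappa_\Lambda$-state $s_\Lambda$ with label $D$.

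   Suppose that $s_\Lambda=s_{\Lambda'}$. Then both layerings accept $D$, and this state is minimal for $\kappa_\Lambda\vee\kappa_{\Lambda'}$. So $D$ is $\le_E$-maximal in $K_\Lambda\cup K_{\Lambda'}$ for some $E$. For $r\notin D$, the interpretation $D_E(r)\cup\{r\}$ is $>_E D$, and therefore lies outside $K_\Lambda$. Its only element outside $D$ is $r$, so $\Lambda(r)\subseteq D_E(r)$. By Lemma 5(2), $E$ follows $\Lambda$. In the same way $E$ follows $\Lambda'$, and Lemma 5(3) gives $\Lambda=\Lambda'$. Hence the model has at least $T(Q)$ states. $\Box$
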